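# Multiclass Classification with Band-Limited Densities: Optimal Potential Functions and Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the class densities are band limited, many point potential functions reproduce the Bayes classifier: the Fourier transform of the potential must equal one on the band, and is otherwise free. We ask which potential learns the Bayes decision fastest. Let $g$ be the potential gap at an observation, divided by its largest possible value. We construct a potential from Bessel functions whose rule, trained on $\ell$ samples from $K$ classes, misses the Bayes decision with probability at most $(K-1)e^{-\ell g^2/16}$ in every dimension. For $g\le 1/2$, no learning rule improves this exponent by more than an absolute factor. In contrast, every positive definite potential that reproduces the densities, including the sinc potential, loses a factor exponential in the dimension. Finally, we determine the exact limit of the best error exponent as the dimension grows, and give explicit potentials that approach it.

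*Keywords:* Multiclass classification, potential function rules, band-limited densities, potential gap, error exponents, minimax rules, Bessel functions

## 1. Introduction

An electrical charge acts most strongly on its neighbors, and its field fades with distance. *Potential function rules* (PFRs) carried this picture into pattern recognition [1]. Each training observation creates a potential for its own class, and a new observation receives the label whose total potential is highest. The potentials in common use accordingly peak at the origin and decay at infinity (see Devroye et al. [7] for the general theory).

Teng, Chen and Dang [18] observed that for band-limited class densities a fixed potential can be exactly Bayes optimal. Any potential whose Fourier transform equals one on the band will do. They chose the sinc function and bounded the probability that the trained rule disagrees with the Bayes classifier at a given observation.

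In this article we ask how much that choice matters, and what the best choice is. The choice turns out to affect the error exponent by a factor that is superexponential in the dimension. The good potentials that we find do not resemble physical ones. Our basic example vanishes at the origin and does not decay at infinity. We first summarize three lines of related work.

### *1.1. Band-Limited Densities and Plug-In Decisions*

Davis [6] studied the integrated squared error of the sinc density estimate; see Glad et al. [9] for a recent account. Ibragimov and Khas'minskii [13] showed that, when the characteristic function has a known compact support, the corresponding sinc-type estimate is asymptotically minimax for this error. The flat-top kernels of Politis and Romano [15] use the freedom outside the band to make the kernel decay faster.

Now suppose that $K$ class densities on $\mathbb R^d$ have spectra in a ball of radius $s$. Theorem 3 of [18] states that the sinc rule $f_{\mathcal S}$, trained on $\ell$ samples, and the Bayes classifier $f^*$ satisfy

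$$\Pr[f_{\mathcal S}(\mathbf x)\ne f^*(\mathbf x)]\le 2K\exp\left(-\frac{\ell\,\Gamma(\mathbf x)^2}{2(2s)^{2d}}\right),\tag{1}$$

where $\Gamma(\mathbf x)$ is the potential gap. We know of no earlier determination of the best possible exponent in this setting.

### *1.2. Minimax Tests and the Hellinger Affinity*

The difficulty of testing one convex set of distributions against another is governed by the largest Hellinger affinity between the two sets. This principle goes back to Le Cam and Birgé [2], and was developed by Goldenshluger, Juditsky and Nemirovski [10]. Donoho and Liu [8] used a related modulus of continuity to study pointwise density estimation. Our Theorem 1 adapts this principle. The main work of the article is to evaluate the resulting affinity.

### *1.3. A Historical Timeline of Point Evaluation Bounds*

Let $V$ be the volume of a ball of radius $s/2$. A nonnegative integrable function $\rho$ with spectrum in the ball of radius $s$ satisfies

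$$\rho(\mathbf x)\le V\int\rho .\tag{2}$$

This sharp bound goes back to Siegel [16] and was found again by Gorbachev [11].

For signed functions, the best constant $C_d$ in $|\rho(\mathbf x)|\le C_dV\|\rho\|_1$ is a Nikolskii constant. Hörmander and Bernhardsson [12] computed it to high accuracy for $d=1$, and Bondarenko et al. [3] characterized the extremal function. Dai, Gorbachev and Tikhonov [5] proved, in this normalization, that $1\le C_d\le(1.71\ldots)^{d(1+o(1))}$. Our Theorem 2 gives $C_d\le2\sqrt2$. This constant is under active study, and we claim no priority for that by-product.

### *1.4. An Overview of the Article*

The article makes the following contributions.

- *Optimality of PFRs.* In every dimension and for any number of classes, radial PFRs approach the best error exponent available to any learning rule.

- *A dimension-free bound.* For an explicit Bessel potential, the factor $(2s)^{2d}$ in (1) is replaced by $8V^2$. This order is optimal. Every positive definite potential that reproduces the densities is exponentially worse.

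- *The exact exponent in high dimension.* We compute the limit of the best exponent as $d\to\infty$, for every value of the normalized gap, and construct potentials that approach it.

Section 2 defines the error exponent and proves the optimality of PFRs. Section 3 introduces the Bessel potential and compares it with positive definite potentials. Section 4 gives the limiting exponent. Section 5 evaluates the bounds numerically, and Section 6 concludes. All proofs are in the Appendix.

## 2. Potential Function Rules and the Minimax Error Exponent

### *2.1. Band-Limited Problems and the Normalized Potential Gap*

Write $\hat\rho(\boldsymbol\omega)=\int\rho(\mathbf y)e^{-2\pi i\boldsymbol\omega^T\mathbf y}d\mathbf y$. Let $\mathcal B$ be the space of real, continuous, integrable functions on $\mathbb R^d$ with $\hat\rho(\boldsymbol\omega)=0$ for $\|\boldsymbol\omega\|\ge s$. Let $\mathcal B_+$ consist of its nonnegative members.

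A *band-limited problem* is a list $p_1,\dots,p_K\in\mathcal B_+$ with $\sum_k\int p_k=1$, where $K\ge2$. Here $p_k$ is the density of class $k$ multiplied by its prior, which may be zero. The Bayes label $f^*(\mathbf x)$ maximizes $p_k(\mathbf x)$. The *potential gap* $\Gamma(\mathbf x)$ is the difference between the two largest of these values.

Given an i.i.d. sample $\mathcal S=\{(\mathbf x_i,z_i)\}_{i=1}^{\ell}$ and a point potential $\psi$, the PFR is

$$f_{\mathcal S}(\mathbf x)=\operatorname*{argmax}_k\phi_k(\mathbf x),\qquad \phi_k(\mathbf x)=\frac1\ell\sum_{z_i=k}\psi(\mathbf x-\mathbf x_i),$$

with ties broken arbitrarily.

Throughout, we put

$$\nu=\frac d2,\qquad t=\pi s\|\mathbf y\|,\qquad V=\frac{\pi^{\nu}(s/2)^d}{\nu!},$$

where $\nu!$ is Euler's gamma function at $\nu+1$. Radial functions of $\mathbf y$ are also regarded as functions of $t$. The Bessel functions of the first and second kind are $J_\nu$ and $Y_\nu$.

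By (2), the *normalized gap* $\Gamma(\mathbf x)/V$ lies in $[0,1]$. Equality in (2) holds at the origin for the probability density

$$r_0(\mathbf y)=V\big[\nu!\,(2/t)^\nu J_\nu(t)\big]^2.\tag{3}$$

**Definition 1 (Error Exponents).** *Fix $\mathbf x$ and $0<g<1$. The worst-case error of a learning rule is the supremum of the probability that its label at $\mathbf x$ differs from $f^*(\mathbf x)$, over all band-limited problems with $\Gamma(\mathbf x)\ge gV$. Let $e_\ell(\psi)$ be the worst-case error of the PFR with potential $\psi$. Let $e_\ell$ be the infimum of the worst-case error over all learning rules, which may be randomized and may know $\mathbf x,s,g$. Define*

$$I(\psi,g)=\liminf_{\ell\to\infty}\Big(-\frac1\ell\ln e_\ell(\psi)\Big),\qquad I_d(g)=\lim_{\ell\to\infty}\Big(-\frac1\ell\ln e_\ell\Big).$$

By translation and dilation, $e_\ell$ does not depend on $\mathbf x$ or $s$.

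### *2.2. PFRs and Minimax Rules*

Define

$$A_d(g)=\sup\Big\{2\int\sqrt{pq}\;:\;p,q\in\mathcal B_+,\ \int(p+q)=1,\ p(\mathbf 0)-q(\mathbf 0)\ge gV\Big\}.\tag{4}$$

**Theorem 1.** *For every $K\ge2$, the limit $I_d(g)$ exists and equals $-\ln A_d(g)$. For each $\delta>0$ there is a bounded radial potential $\psi$ such that*

$$e_\ell(\psi)\le(K-1)\big(A_d(g)+\delta\big)^\ell\qquad\text{for all }K\text{ and }\ell.$$

Thus nothing is lost in the exponent by using unit charges and a single radial potential. The theorem does not identify that potential, nor does it say how $A_d(g)$ depends on the dimension. The next two sections address both points.

## 3. A Dimension-Free Bound for Potential Function Classifiers

### *3.1. The Bessel Potential*

**Definition 2 (Bessel Potential).** *Let*

$$\psi_B(\mathbf y)=\pi V\,t\,\frac{d}{dt}\big[J_\nu(t)Y_\nu(t)\big],\qquad\psi_B(\mathbf 0)=0.\tag{5}$$

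**Theorem 2.** *In every dimension, $|\psi_B|\le2\sqrt2\,V$, and*

$$\int\psi_B(\mathbf x-\mathbf y)\rho(\mathbf y)\,d\mathbf y=\rho(\mathbf x)\qquad\text{for all }\rho\in\mathcal B.\tag{6}$$

*For every band-limited problem and every $\mathbf x$, the PFR with potential $\psi_B$ satisfies*

$$\Pr[f_{\mathcal S}(\mathbf x)\ne f^*(\mathbf x)]\le(K-1)\exp\left(-\frac{\ell\,\Gamma(\mathbf x)^2}{16V^2}\right).\tag{7}$$

*Conversely, $e_\ell\ge\frac14(1-g^2)^\ell$, and*

$$\frac{g^2}{16}\le I_d(g)\le-\frac12\ln(1-g^2).\tag{8}$$

The potential depends only on $s$ and $d$, so one classifier satisfies (7) for all gaps. For $g\le1/2$, worst-case error $\delta$ is reached once $\ell\ge16g^{-2}\ln((K-1)/\delta)$. No rule reaches it with $\ell<\frac34g^{-2}\ln(1/(4\delta))$.

For $d=1$, formula (5) reads

$$\psi_B(y)=\frac{\sin(2\pi sy)}{\pi y}-2s\cos(2\pi sy).$$

This is the sinc potential plus a wave at the edge of the band, which integrates to zero against every member of $\mathcal B$. In high dimension the shape is quite different (Lemma 1 in the Appendix). Well inside the radius $d/(2\pi s)$ the potential is $O(V/d)$. Well outside it, the potential oscillates with amplitude close to $2V$ at all distances.

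### *3.2. The Cost of Positive Definiteness*

Call $\psi$ a *positive definite reproducing potential* if

$$\psi(\mathbf y)=\int e^{2\pi i\boldsymbol\omega^T\mathbf y}\,d\Psi(\boldsymbol\omega),$$

where $\Psi$ is a finite, symmetric, nonnegative measure that agrees with Lebesgue measure on $\|\boldsymbol\omega\|<s$. This class contains the spherical sinc kernel and all flat-top kernels with nonnegative integrable transforms. It also contains the potential $\psi_{\rm sinc}$ of [18], for which $\Psi$ is Lebesgue measure on $[-s,s]^d$.

**Theorem 3.** *Let $0<g\le1/2$. Every positive definite reproducing potential satisfies*

$$I(\psi,g)\le6\left(\frac{\sqrt5}{4}\right)^{d}g^2.$$

*For the sinc potential, $I(\psi_{\rm sinc},g)\le g^2/(d/2)!$.*

The difference between (1) and (7) therefore cannot be removed by a better analysis of the sinc rule. The proof uses a very simple problem, in which the observations have density $r_0$ and the labels are independent of them.

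The same contrast holds for density estimation at a point. The kernel estimate built from $\psi_B$ is unbiased and has variance at most $8V^2/\ell$. By the proof of Theorem 3, every positive definite reproducing kernel has a variance that is exponentially larger when it estimates $r_0(\mathbf 0)$. This is compatible with the optimality result of [13], which concerns integrated error: $\psi_B$ is not square integrable.

## 4. The Exact Error Exponent in High Dimension

The bounds in (8) differ by a factor of about eight for small $g$. We now close this gap as $d\to\infty$. Define

$$A(g)=\max_{g\le a\le1}\ \frac{2\sqrt{1-a}}{\pi}\int_0^\pi\sqrt{a+g\cos\theta}\;d\theta.\tag{9}$$

Fix a maximizer $a$. The proof shows that $g<a<1$. Put $b_\pm=\frac12(\sqrt{a+g}\pm\sqrt{a-g})$. For $t>\nu$ and $\epsilon>0$, let

$$\tau=\sqrt{t^2-\nu^2},\qquad\vartheta=2\tau-2\nu\arctan\frac\tau\nu-\frac\pi2,\qquad\zeta(t)=\frac{\tau}{\tau+i\epsilon\nu}\,e^{i\vartheta}.\tag{10}$$

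Set $\zeta(t)=0$ for $t\le\nu$, and define the point potential

$$\psi_{g,\epsilon}(\mathbf y)=\ln\frac{|b_++b_-\zeta(t)|}{\sqrt{1-a}}.\tag{11}$$

**Theorem 4.** *For every $0<g<1$,*

$$\lim_{d\to\infty}I_d(g)=-\ln A(g).$$

*Moreover, for each $\delta>0$ there are $\epsilon>0$ and $d_0$ such that*

$$e_\ell(\psi_{g,\epsilon})\le(K-1)\big(A(g)+\delta\big)^\ell\qquad\text{for all }d\ge d_0,\ K\text{ and }\ell.$$

*As $g\to0$, the limiting exponent $-\ln A(g)$ is asymptotic to $g^2/4$.*

Formula (9) has a simple interpretation. The distance from $\mathbf x$ to a training observation determines a phase $\vartheta$. In high dimension, band limitation suppresses every harmonic of this phase beyond the first, and the first harmonic records the density at $\mathbf x$. The classification problem thus becomes a problem on a circle. In its hardest instance, one class has density $a+g\cos\theta$ and the other has constant density $1-a$.

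This instance is harder than the one with independent labels used in Section 3. Distinguishing that problem from its label-swapped copy has exponent asymptotic to $g^2/2$, which is twice the true limit.

## 5. Numerical Comparison

Table 1 evaluates the bounds of Section 3 and the exponent stated in (1). The entries come from the formulas; no simulation is involved.

Table 1: Error exponents divided by $g^2$, for $0<g\le1/2$.

| $d$ | Exponent in (1) | Sinc, at most | Positive definite reproducing, at most | Bessel, at least |
|---|---|---|---|---|
| 10 | $3.0\times10^{-12}$ | $8.4\times10^{-3}$ | $1.8\times10^{-2}$ | $0.0625$ |
| 20 | $2.8\times10^{-28}$ | $2.8\times10^{-7}$ | $5.4\times10^{-5}$ | $0.0625$ |
| 40 | $4.4\times10^{-66}$ | $4.2\times10^{-19}$ | $4.8\times10^{-10}$ | $0.0625$ |

In dimension 20, the exponent of the Bessel rule exceeds that of the sinc rule by a factor of more than $200{,}000$.

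## 6. Conclusions

For band-limited problems, PFRs approach the best error exponent of all learning rules, provided that the potential is well chosen. An explicit Bessel potential has the optimal order in every dimension, while positive definite reproducing potentials do not. The best exponent converges to $-\ln A(g)$ as the dimension grows.

Like (1), these results concern a given observation and the worst problem with a given gap. They do not determine the best excess risk averaged over observations, whose typical gaps may be far below $V$. For fixed $d$, we know the exact exponent only in the variational form (4).

## Appendix A.

By translation invariance we take $\mathbf x=\mathbf 0$. Let $\bar\rho(t)$ be the mean of $\rho$ over the sphere of radius $t/(\pi s)$. For bounded radial $\chi$, polar coordinates give

$$V\int\chi\rho\,d\mathbf y=\int_0^\infty\chi(t)\bar\rho(t)m(t)\,dt,\qquad m(t)=\frac{2\nu\,(t/2)^{2\nu}}{(\nu!)^2\,t}.\tag{A.1}$$

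Write $J=J_\nu$, $Y=Y_\nu$ and $H=J+iY$. A dot denotes the operator $t\,d/dt$. Let $\mathcal Q$ be the closed first quadrant of the complex plane. We extend $\tau=\sqrt{t^2-\nu^2}$ to a continuous map $\mathcal Q\to\mathcal Q$, analytic in the interior. It is purely imaginary on the imaginary half-axis and on $[0,\nu]$.

We use the following classical facts [14, Chapter 10], [20].

**(F1)** For $\mu>0$, $\int_0^\infty J_\mu(t)^2\,dt/t=1/(2\mu)$. The inverse Fourier transform of the indicator of $B=\{\|\boldsymbol\omega\|<s/2\}$ is $V\nu!(2/t)^\nu J(t)$. For $n\ge1$, that of $(s^2/4-\|\boldsymbol\omega\|^2)_+^n$ is a positive multiple of $t^{-\nu-n}J_{\nu+n}(t)$.

**(F2)** $J$ and $Y$ solve $\ddot y+\tau^2y=0$, and $J\dot Y-\dot JY=2/\pi$. As $t\to0$ in $\mathcal Q$,

$$J\sim\frac{(t/2)^\nu}{\nu!},\quad\dot J\sim\nu J,\quad H\sim-\frac{i\,\nu!}{\pi\nu}(2/t)^\nu,\quad\dot H\sim-\nu H.$$

As $t\to\infty$ in $\mathcal Q$, $H\sim\sqrt{2/(\pi t)}\,e^{i(t-\nu\pi/2-\pi/4)}$ and $\dot H\sim itH$. On the positive imaginary axis, $t^\nu H$ is purely imaginary.

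**(F3)** Put $N=J^2+Y^2$. Nicholson's formula states that

$$N(t)=\frac8{\pi^2}\int_0^\infty\mathsf K_0(2t\sinh v)\cosh(2\nu v)\,dv,$$

where $\mathsf K_0$ is the modified Bessel function. For $t>\nu\ge1/2$, we have $N\le2/(\pi\tau)$ [20, §§13.73–13.74].

**(F4)** As $\nu\to\infty$, $H(\nu)=O(\nu^{-1/3})$ and $H'(\nu)=O(\nu^{-2/3})$. For fixed $c>0$, the following hold with relative error $O(1/\nu)$, uniformly over real $t>0$ with $|\tau|\ge c\nu$ [14, §§10.19–10.20]:

$$\begin{aligned}
&H\approx\sqrt{2/(\pi\tau)}\,e^{i\vartheta/2},\qquad\dot H\approx i\tau H&&(t>\nu),\\
&JY\approx-\frac1{\pi|\tau|},\qquad\dot J\approx|\tau|J,\qquad\dot Y\approx-|\tau|Y&&(t<\nu).
\end{aligned}$$

For $n\ge0$, let $r_n$ be the probability density on $\mathbb R^d$ proportional to $t^{-2\nu}J_{\nu+n}(t)^2$. By (A.1) and (F1), $t$ has density $2(\nu+n)J_{\nu+n}(t)^2/t$ under $r_n$, and $r_0$ agrees with (3). Each $r_n$ is a polynomial times the square of a function with spectrum in the closure of $B$. Its Fourier transform is therefore supported in $\|\boldsymbol\omega\|\le s$, and it is continuous because $r_n$ is integrable. Hence

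$$r_n\in\mathcal B_+,\qquad r_0(\mathbf 0)=V,\qquad r_n(\mathbf 0)=0\quad(n\ge1).$$

**Proof of Theorem 1:** Let $\mathcal C$ be the convex set of pairs $p,q\in\mathcal B_+$ with $\int(p+q)\le1$ and $p(\mathbf 0)-q(\mathbf 0)\ge gV$. For bounded $\psi$, put

$$M(\psi;p,q)=1+\int(e^{-\psi}-1)p+\int(e^{\psi}-1)q,\qquad M(\psi)=\sup_{\mathcal C}M(\psi;p,q).$$

Let $\psi$ be radial and let $j$ be the Bayes label. An error implies $\phi_k\ge\phi_j$ for some $k\ne j$. The expectation of $e^{\ell(\phi_k-\phi_j)}$ is $M(\psi;p_j,p_k)^\ell$. Markov's inequality and the union bound give the first of the inequalities

$$e_\ell(\psi)\le(K-1)M(\psi)^\ell,\qquad A_d(g)\le M(\psi).\tag{A.2}$$

The second follows from $e^{-\psi}p+e^\psi q\ge2\sqrt{pq}$.

Fix $T>0$ and $(p,q)\in\mathcal C$. Let $\psi$ be $\frac12\ln(p/q)$ clipped to $[-T,T]$, with value zero where $p=q=0$. Then

$$e^{-\psi}p+e^\psi q\le2\sqrt{pq}+e^{-T}(p+q),$$

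and so

$$M(\psi;p,q)\le1-\int(\sqrt p-\sqrt q)^2+e^{-T}\le A_d(g)+e^{-T}.$$

For the last step, add the same multiple of $r_0$ to $p$ and $q$ to make their total mass one. This preserves the gap and does not increase $|\sqrt p-\sqrt q|$.

The set $\{\|\psi\|_\infty\le T\}$ is convex and weak-* compact. The function $M(\psi;p,q)$ is affine and $L_1$-continuous in $(p,q)$. In $\psi$ it is convex and weak-* lower semicontinuous, because it is the supremum of its tangent functionals. Sion's minimax theorem [17] therefore gives a single $\psi$ with $M(\psi)\le A_d(g)+e^{-T}$. Since $\mathcal C$ is rotation invariant, averaging $\psi$ over rotations does not increase $M(\psi)$. With (A.2), this proves the upper bound on the error.

For the lower bound, take a pair in (4) with positive affinity. Both functions are real analytic and nonzero, hence positive almost everywhere. The problems $(p,q,0,\dots,0)$ and $(q,p,0,\dots,0)$ have different Bayes labels, so every learning rule gives a test between them. By Chernoff's theorem [4], the $\ell$-th root of the smallest sum of the two error probabilities tends to

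$$\inf_{0<\lambda<1}\int\big(p^\lambda q^{1-\lambda}+q^\lambda p^{1-\lambda}\big)=2\int\sqrt{pq}.$$

Thus $\liminf e_\ell^{1/\ell}\ge A_d(g)$, which completes the proof. □

We need two lemmas for Theorem 2. Both concern the function

$$U=-\frac{i\pi}{2}H\dot H .$$

For real $t>0$, we have $\operatorname{Re}U=\frac\pi2\,t\,(JY)'$. Hence $\psi_B=2V\operatorname{Re}U$.

**Lemma 1.** *(a) $|\operatorname{Re}U|\le\sqrt2$ on $(0,\infty)$.*

*(b) On $[\nu,\infty)$, $|U|$ is bounded by an absolute constant.*

*(c) For fixed $c>0$, uniformly over $|\tau|\ge c\nu$, we have $U=e^{i\vartheta}+O(1/\nu)$ when $t>\nu$, and $\operatorname{Re}U=O(1/\nu)$ when $0<t<\nu$.*

**Proof:** (a) Put $w=JY$ and $W=2/\pi$, so that $\operatorname{Re}U=\dot w/W$. By (F2), $\ddot w=2\dot J\dot Y-2\tau^2w$. Therefore

$$\dot w^2=W^2+4JY\dot J\dot Y=W^2+2w\ddot w+4(t^2-\nu^2)w^2 .$$

At a critical point of $\dot w$, the term $2w\ddot w$ vanishes. The last term is nonpositive if $t\le\nu$. If $t>\nu$, it is at most $\tau^2N^2\le W^2$ by (F3). Hence $|\dot w|\le\sqrt2\,W$ at every critical point. By (F2), $\dot w\to0$ at the origin and $\limsup|\dot w|\le W$ at infinity. This proves (a).

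(b) Since $\overline H\dot H=\dot N/2+iW$, we have $|U|^2=1+(\pi\dot N/4)^2$. The function $-x\mathsf K_0'(x)=x\mathsf K_1(x)$ is positive and decreasing. Nicholson's formula then shows that $|\dot N|$, and hence $|U|$, decreases in $t$. Finally, $|U(\nu)|=O(1)$ by (F4).

(c) Substitute (F4) into the definition of $U$ and into $\dot w=w(\dot J/J+\dot Y/Y)$. □

The next lemma uses the classical device of integrating Hankel functions around a contour [20, Chapter 13].

**Lemma 2.** *Let $h$ be bounded and continuous on $\mathcal Q$ and analytic in its interior. Suppose that $h$ is real on the imaginary half-axis and on $[0,\nu]$. Then, for every $\rho\in\mathcal B$,*

$$\int\operatorname{Re}(hU)\,\rho\,d\mathbf y=\frac{h(0)\,\rho(\mathbf 0)}{2V}.$$

**Proof:** By Lemma 1, $\operatorname{Re}(hU)$ is bounded on $(0,\infty)$ by a constant times $\sup|h|$. Multiplying $h$ by $(1-i\delta\tau)^{-2}$, with $\delta>0$, preserves the hypotheses and does not increase $|h|$. By dominated convergence as $\delta\to0$, we may therefore assume $h=O(|t|^{-2})$ at infinity.

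Fourier inversion extends $\bar\rho$ to an even entire function that is $O(e^{2|\operatorname{Im}t|})$. It is real on the real axis and, being even, also on the imaginary axis. The entire function $t^{d-1}\bar\rho(t)$ is integrable on the real line. By the Paley–Wiener theorem, its Fourier transform is a bounded function supported on the angular frequencies $[-2,2]$. Hence $\bar\rho m=O(e^{2|\operatorname{Im}t|})$ as well.

Integrate $\bar\rho\,m\,hU$ counterclockwise around the boundary of $\{t\in\mathcal Q:r\le|t|\le R\}$. There are three contributions besides the real segment.

- On the outer arc, $U=O(e^{-2\operatorname{Im}t})$ by (F2). The contribution tends to zero as $R\to\infty$.

- On the imaginary axis, $t^\nu H$ and $t^\nu\dot H$ are purely imaginary, and $dt/t$ is real. Hence $Um\,dt$ is purely imaginary. Since $\bar\rho h$ is real, the contribution has real part zero.

- Near the origin, (F2) gives $Um\sim-i/(\pi t)$. The inner arc is a clockwise quarter circle, so its contribution tends to $-h(0)\rho(\mathbf 0)/2$ as $r\to0$.

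Taking real parts in Cauchy's theorem gives

$$\int_0^\infty\operatorname{Re}(hU)\,\bar\rho\,m\,dt=\frac{h(0)\rho(\mathbf 0)}2.$$

The lemma follows from (A.1). □

**Proof of Theorem 2:** Lemma 1(a) gives $|\psi_B|\le2\sqrt2\,V$. Lemma 2 with $h=1$ gives (6). In particular,

$$|\rho(\mathbf 0)|\le2\sqrt2\,V\|\rho\|_1\qquad(\rho\in\mathcal B).\tag{A.3}$$

Let $j$ be the Bayes label and let $k\ne j$. Then $\phi_j-\phi_k$ is an average of $\ell$ i.i.d. variables in $[-2\sqrt2V,2\sqrt2V]$. By (6), their mean is $p_j(\mathbf 0)-p_k(\mathbf 0)\ge\Gamma(\mathbf 0)$. Hoeffding's inequality and the union bound give (7), and hence the left side of (8).

For the converse, consider the pair

$$p=\frac{1+g}2\,r_0,\qquad q=\frac{1-g}2\,r_0.\tag{A.4}$$

Its gap is $gV$, and $2\int\sqrt{pq}=\sqrt{1-g^2}$. Theorem 1 gives the right side of (8).

For two laws with Hellinger affinity $\alpha$, every test based on $\ell$ samples has an error probability of at least $\alpha^{2\ell}/4$ under one of them [19, Chapter 2]. Applying this to (A.4) and its label-swapped copy gives $e_\ell\ge\frac14(1-g^2)^\ell$. □

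**Proof of Theorem 3:** We use the problem (A.4). Since $\hat r_0$ vanishes outside the open band, $\int\psi r_0=r_0(\mathbf 0)=V$. Put $\kappa=V^{-2}\int\psi^2r_0$, so that $\kappa\ge1$.

Let $\xi_i=\psi(\mathbf x_i)$ if $z_i=1$, and $\xi_i=-\psi(\mathbf x_i)$ if $z_i=2$. The rule errs whenever $\sum_i\xi_i<0$. The variable $\xi_1$ is bounded, has positive mean, and is negative with positive probability. By the Cramér–Chernoff theorem [4],

$$\Pr\Big[\sum_i\xi_i<0\Big]^{1/\ell}\longrightarrow\inf_{\lambda\ge0}\mathbb Ee^{-\lambda\xi_1}.$$

For every $\lambda\ge0$ and $g\le1/2$,

$$\begin{aligned}
\mathbb Ee^{-\lambda\xi_1}&=\int\big[(1-g)\cosh(\lambda\psi)+ge^{-\lambda\psi}\big]r_0\\
&\ge1-g\lambda V+\frac{1-g}2\lambda^2\kappa V^2\ \ge\ 1-\frac{g^2}{\kappa}.
\end{aligned}$$

Since $g^2/\kappa\le1/4$, it follows that

$$I(\psi,g)\le\frac{4g^2}{3\kappa}.\tag{A.5}$$

By (F1) and Plancherel's theorem, $\kappa=V^{-3}\|\Psi*1_B\|_2^2$. Positivity of $\Psi$ gives $\Psi*1_B\ge1_{2B}*1_B$, and the right side has integral $2^dV^2$.

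Independent uniform points of $2B$ and $B$ have a nonpositive inner product with probability $1/2$. On that event their sum has length at most $\sqrt5\,s/2$. So at least half of the integral of $1_{2B}*1_B$ comes from a ball of volume $5^{d/2}V$. The Cauchy–Schwarz inequality yields

$$\kappa\ge\frac{(2^{d-1}V^2)^2}{V^3\cdot5^{d/2}V}=\frac14\left(\frac4{\sqrt5}\right)^d .$$

For the sinc potential, $\Psi*1_B$ has integral $(2s)^dV$ and is supported in a cube of volume $(3s)^d$. The same inequality gives

$$\kappa\ge\frac{(4s/3)^d}{V}=\left(\frac8{3\sqrt\pi}\right)^d\nu!\ \ge\ \frac43\,\nu!.$$

Substituting these two bounds into (A.5) completes the proof. □

The following lemma is the reduction to the circle described in Section 4. We write $\langle\cdot\rangle$ for the mean over $\theta\in[0,2\pi]$. For a smooth, even, real, $2\pi$-periodic function $R$, its harmonic extension to the closed unit disc is

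$$\mathcal PR(z)=\langle R\rangle+2\sum_{n\ge1}\langle R\cos n\theta\rangle\operatorname{Re}z^n .$$

**Lemma 3.** *Fix $\epsilon>0$ and such a function $R$. As $d\to\infty$, uniformly over $\rho\in\mathcal B$ with $\|\rho\|_1\le1$,*

$$\int\mathcal PR(\zeta)\,\rho=\langle R\rangle\int\rho+\frac{\langle R\cos\theta\rangle}{1+\epsilon}\,\frac{\rho(\mathbf 0)}V+o(1).$$

**Proof:** The Fourier coefficients of $R$ are absolutely summable, and $|\zeta|\le1$. It therefore suffices to show, for each fixed $n$ and uniformly in $\rho$, that

$$\int\operatorname{Re}(\zeta)\,\rho=\frac{\rho(\mathbf 0)}{2(1+\epsilon)V}+o(1),\qquad\int\operatorname{Re}(\zeta^n)\,\rho=o(1)\quad(n\ge2).\tag{A.6}$$

*The first harmonic.* The function $h=\tau/(\tau+i\epsilon\nu)$ satisfies the hypotheses of Lemma 2. Its value at $t=0$ is $1/(1+\epsilon)$, and $|h|\le\min\{1,|\tau|/(\epsilon\nu)\}$.

Fix $c\in(0,1)$. Where $|\tau|\le c\nu$, Lemma 1(a,b) bounds $|\operatorname{Re}\zeta-\operatorname{Re}(hU)|$ by an absolute constant times $c/\epsilon$. Elsewhere, Lemma 1(c) bounds it by $O(1/\nu)$. Since $c$ is arbitrary, this difference tends to zero uniformly on $(0,\infty)$. Lemma 2 now gives the first part of (A.6).

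*The higher harmonics.* Fix $n\ge2$ and $c\in(0,1)$. Implied constants may depend on $n,c,\epsilon$. Choose a Lipschitz function $\chi:[0,\infty)\to[0,1]$ that is zero on $[0,c]$ and one on $[2c,\infty)$. Define a function of the real variable $\tau$ by

$$v(\tau)=\chi(\tau/\nu)\,h^n\,e^{i(n-1)\vartheta}\quad(\tau\ge0),\qquad v(-\tau)=\overline{v(\tau)}.$$

We will approximate $v$ by a function to which Lemma 2 applies.

We can write $v(\tau)=b(\tau/\nu)e^{i\Theta(\tau)}$, where

$$\Theta(\tau)=2(n-1)\big[\tau-\nu\arctan(\tau/\nu)\big].$$

The amplitude $b$ is bounded, Lipschitz, independent of $\nu$, and zero on $[-c,c]$. Also, $\Theta'=2(n-1)\tau^2/(\tau^2+\nu^2)$ and $\Theta''=O(1/\nu)$. Hence, uniformly over real $\tau$ and $\sigma$,

$$v(\tau-\sigma)=v(\tau)\,e^{-i\Theta'(\tau)\sigma}+O\left(\frac{|\sigma|+\sigma^2}{\nu}\right).\tag{A.7}$$

Wherever $v(\tau)\ne0$, the frequency $\Theta'(\tau)$ lies in $[c^2,2n]$. Choose a smooth real function $\eta$, compactly supported in $(0,\infty)$ and equal to one on that interval. For $\operatorname{Im}w\ge0$, put

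$$\beta(w)=\frac1{2\pi}\int\eta(\omega)e^{i\omega w}d\omega,\qquad\tilde v(w)=\int_{\mathbb R}\beta(w-\sigma)v(\sigma)\,d\sigma .$$

Integration by parts gives $\beta(w)=O((1+|w|)^{-4})$ in this half-plane. So $\tilde v$ is bounded and continuous there, and analytic in the interior. Since $\beta(-\overline w)=\overline{\beta(w)}$, the function $\tilde v$ is real on the imaginary half-axis.

Because $v$ vanishes on $[-c\nu,c\nu]$, we have

$$\tilde v(iy)=O(\nu^{-3})\quad\text{uniformly in }y\ge0.\tag{A.8}$$

For real $\tau$, (A.7) and Fourier inversion give

$$\tilde v(\tau)=v(\tau)\,\eta(\Theta'(\tau))+O(1/\nu)=v(\tau)+O(1/\nu).\tag{A.9}$$

Apply Lemma 2 to the function $t\mapsto\tilde v(\tau(t))$. By (A.3) and (A.8),

$$\int\operatorname{Re}(\tilde vU)\,\rho=\frac{\tilde v(i\nu)\,\rho(\mathbf 0)}{2V}=O(\nu^{-3}).$$

It remains to compare $\operatorname{Re}(\tilde vU)$ with $\operatorname{Re}\zeta^n$. For $t\le\nu$, we have $\zeta=0$, while $\operatorname{Re}(\tilde vU)=O(\nu^{-3})$ by (A.8) and Lemma 1(a). For $t>\nu$, (A.9) and Lemma 1(b,c) give

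$$\tilde vU=\chi(\tau/\nu)\,\zeta^n+O(1/\nu).$$

Moreover, $|(1-\chi(\tau/\nu))\zeta^n|\le2c/\epsilon$. Altogether,

$$\Big|\int\operatorname{Re}(\zeta^n)\,\rho\Big|\le\frac{2c}\epsilon+O(1/\nu).$$

Letting $\nu\to\infty$ and then $c\to0$ proves the second part of (A.6). □

**Proof of Theorem 4:** *Step 1: the problem on the circle.* The function maximized in (9) is $2\sqrt{1-a}\,\langle\sqrt{a+g\cos\theta}\rangle$. It vanishes at $a=1$. Its right derivative at $a=g$ is infinite, because $\langle(1+\cos\theta)^{-1/2}\rangle=\infty$. Hence the maximizer satisfies $g<a<1$. Put

$$R(\theta)=\sqrt{\frac{a+g\cos\theta}{1-a}},\qquad\mu_+=\langle R\cos\theta\rangle,\qquad\mu_-=-\langle R^{-1}\cos\theta\rangle .$$

Stationarity in $a$ says that $\langle R\rangle=\langle R^{-1}\rangle$. Call this common value $\lambda$. By the Cauchy–Schwarz inequality, $\lambda\ge1$. Then

$$A(g)=\big\langle(a+g\cos\theta)R^{-1}+(1-a)R\big\rangle=\lambda-g\mu_- .\tag{A.10}$$

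Jensen's inequality gives $A(g)\le2\sqrt{a(1-a)}\le1$, so $\mu_-\ge0$. Shifting $\theta$ by $\pi$ in the definition of $A(g)$, we also obtain

$$A(g)=\big\langle2\sqrt{(1-a)(a-g\cos\theta)}\big\rangle\le\big\langle(1-a)R^{-1}+(a-g\cos\theta)R\big\rangle=\lambda-g\mu_+ .$$

Comparison with (A.10) shows that $\mu_+\le\mu_-$.

*Step 2: the upper bound on the error.* We have $|b_++b_-e^{i\theta}|^2=a+g\cos\theta$ and $b_+>b_->0$. Thus $\ln|b_++b_-z|$ is harmonic on the closed unit disc, and

$$\psi_{g,\epsilon}=\mathcal P(\ln R)(\zeta).$$

Harmonic extension is integration against a probability measure. Jensen's inequality therefore gives $e^{\pm\psi_{g,\epsilon}}\le\mathcal P(R^{\pm1})(\zeta)$. By Lemma 3, uniformly over $(p,q)\in\mathcal C$,

$$\begin{aligned}
M(\psi_{g,\epsilon};p,q)&\le1+(\lambda-1)\int(p+q)-\frac{\mu_-p(\mathbf 0)-\mu_+q(\mathbf 0)}{(1+\epsilon)V}+o(1)\\
&\le\lambda-\frac{g\mu_-}{1+\epsilon}+o(1)\\
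&\le A(g)+\epsilon g\mu_-+o(1).
\end{aligned}$$

The second line uses $\lambda\ge1$, $\mu_+\le\mu_-$, $\mu_-\ge0$ and $q(\mathbf 0)\ge0$. By (A.2), this proves the stated bound on $e_\ell(\psi_{g,\epsilon})$. It also shows that $\limsup_dA_d(g)\le A(g)$.

*Step 3: a matching pair of densities.* For an integer $L$, put

$$r=\frac1L\sum_{n=1}^Lr_n,\qquad p=g\,r_0+(a-g)\,r,\qquad q=(1-a)\,r .$$

This pair is admissible in (4). Both functions are radial, so their affinity can be computed from the distributions of $u=t/\nu$.

Fix a compact interval $D\subset(1,\infty)$. At fixed $t$, the phase satisfies $\partial\vartheta/\partial\nu=-2\arccos(\nu/t)$. Apply (F4) with order $\nu+n$, for fixed $n$. Uniformly on $D$, the density of $u$ under $r_n$ is

$$\varpi(u)\Big[1+\cos\big(\vartheta-2n\arccos(1/u)\big)+o(1)\Big],\qquad\varpi(u)=\frac2{\pi u\sqrt{u^2-1}} .$$

Note that $\int_1^\infty\varpi=1$. Summing a geometric series shows that the average of these cosines over $n=1,\dots,L$ has absolute value at most $1/(L\sqrt{1-u^{-2}})$.

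Given $\delta\in(0,1)$, choose $L$ large and then $\nu$ large. Since $a>g$, the densities of $u$ under $p$ and $q$ are then bounded below on $D$ by

$$(1-\delta)\,\varpi(u)\,(a+g\cos\vartheta)\qquad\text{and}\qquad(1-\delta)\,\varpi(u)\,(1-a),$$

respectively. Therefore

$$A_d(g)\ge2(1-\delta)\sqrt{1-a}\int_D\varpi(u)\sqrt{a+g\cos\vartheta}\;du .$$

The phase is $\vartheta=2\nu[\sqrt{u^2-1}-\arccos(1/u)]-\pi/2$, and the bracket has a positive derivative on $D$. Expand the square root in its absolutely convergent Fourier series and apply the Riemann–Lebesgue lemma. This gives

$$\liminf_{d\to\infty}A_d(g)\ge(1-\delta)\,A(g)\int_D\varpi .$$

Let $\delta\to0$ and let $D$ increase to $(1,\infty)$. Together with Step 2, we obtain $A_d(g)\to A(g)$. Theorem 1 then gives the limit of $I_d(g)$.

*Step 4: small gaps.* For $a$ near $1/2$, the function maximized in (9) equals

$$2\sqrt{a(1-a)}\left(1-\frac{g^2}{16a^2}+O(g^4)\right).$$

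Taking $a=1/2$ gives $A(g)\ge1-g^2/4+O(g^4)$. Since $A(g)\le2\sqrt{a(1-a)}$ at the maximizer, the maximizer tends to $1/2$ as $g\to0$. The same expansion then gives $A(g)\le1-g^2/4+o(g^2)$. Hence $-\ln A(g)\sim g^2/4$. □
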